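# A SHORT PROOF OF BERRY'S INEQUALITIES FOR THE BERNOULLI TWO-ARMED BANDIT

Claude

*Autonomous unpublished manuscript*

Two Bernoulli arms with arbitrary independent priors are pulled a total of $n$ times, with the aim of maximizing the expected number of successes. The principal theorems of Berry (1972) give conditions under which the advantage of starting with an arm rises or falls when nonnegative real numbers of successes and failures are added to its prior. They are proved here by one induction and one integration of a quadratic, without derivatives or limits. The strict inequalities are obtained in full. The weak inequalities are obtained for all priors except two families of two-point priors, for which they are shown to be false as originally stated. The differential form of the inequalities and the stay-on-a-winner rule follow.

**1. Introduction and description of the problem.** A right arm $\mathscr R$ and a left arm $\mathscr L$ have unknown success probabilities $\rho$ and $\lambda$. These are independent, with prior distributions $R$ and $L$ on $[0,1]$. At each of $n$ stages one arm is chosen in the light of the earlier outcomes and pulled. Each success pays one unit.

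Write $m(R)$ for the mean of $R$, and $\sigma R$ and $\varphi R$ for the posteriors after a success and a failure. A one-point distribution $\delta_t$ is left unchanged by both $\sigma$ and $\varphi$, even when the outcome in question has probability zero. For a function $F$ of the two priors, put

$$
\begin{aligned}
PF(R,L)&=m(R)F(\sigma R,L)+(1-m(R))F(\varphi R,L),\\
QF(R,L)&=m(L)F(R,\sigma L)+(1-m(L))F(R,\varphi L).
\end{aligned}
$$

Let $W_n^{\mathscr R}$ and $W_n^{\mathscr L}$ be the largest expected payoffs from $n$ pulls, the first of which is made on the arm indicated. With $W_0=0$ and $W_n=\max\{W_n^{\mathscr R},W_n^{\mathscr L}\}$,

$$W_n^{\mathscr R}=m(R)+PW_{n-1},\qquad W_n^{\mathscr L}=m(L)+QW_{n-1}. \tag{1.1}$$

The *advantage* of the right arm is $\Delta_n=W_n^{\mathscr R}-W_n^{\mathscr L}$. Its sign identifies the arm to pull. The problem is to determine how $\Delta_n$ responds when successes and failures are added to $R$ simultaneously.

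Berry (1972) showed that one comparison of posterior means is a sufficient test. The advantage rises if the mean after $n-1$ further successes rises, and it falls if the mean after $n-1$ further failures falls. The weak and strict forms are his Theorems 5.1 and 5.2, which he calls the principal theorems and from which he derives his rules for choosing an arm. They are stated together as Theorem 4.1 below, with a necessary correction to the weak form.

Berry's proof first establishes directional differentiability of $\Delta_n$ and monotonicity of a ratio of covariances. It continues with an induction on derivatives, an integration along contours given by the implicit function theorem, an approximation argument for boundary priors, and a second induction for strictness. It is the only proof of the whole result that I know.

Short inductions are known when the two priors being compared are assumed to be suitably ordered. Berry and Fristedt (1985, Section 4.3) compare priors through their posteriors, and Samaranayake (1992) uses orders based on posterior moments to extend their results to dependent arms. (I cite the book from memory, and have not been able to compare its treatment with the one below.) Rieder and Wagner (1991) and Yu (2011, Section 3) use the likelihood ratio order. That order covers the addition of successes alone or failures alone, but in general not of both.

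Lemma 3.1 below is an induction of this known kind, and I claim no novelty for it. It is arranged to give the weak and strict inequalities together, using ideas from Berry's proof of his Theorem 5.2. Its hypothesis, however, consists of $n(n+1)/2$ comparisons of posterior means, whereas the theorem supplies only one.

The simplification is Lemma 4.1, which obtains all these comparisons from that one by integrating a quadratic. It applies directly to finite changes in the prior and to boundary priors, so all the analytic steps listed above disappear, along with one of the two inductions. Multiplying a function by a polynomial with the same sign changes is a classical device from the theory of variation diminishing transformations; see Karlin (1968). Karp, Vishnyakova and Zhang (2024) give closely related results on unimodal ratios of integrals, and Yu (2011) applies sign-change arguments to $W_n$. No result of these works is assumed here.

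The proof occupies Sections 2 to 4. Sections 5 and 6 give consequences.

**2. The prior distributions.** For real $a,b\ge0$, let $w(\rho)=\rho^a(1-\rho)^b$, with $0^0=1$. The result of adding $a$ successes and $b$ failures to $R$ is the distribution $R^{a,b}$ given by

$$dR^{a,b}=\frac{w\,dR}{\int w\,dR}. \tag{2.1}$$

Whenever this notation is used, the denominator is assumed positive. If $R$ is Berry's $(r,r';\mu)$, that is, proportional to $\rho^r(1-\rho)^{r'}d\mu$, then $R^{a,b}$ is his $(r+a,r'+b;\mu)$.

When $R$ gives positive mass to $(0,1)$, so does every $R^{a,b}$, and the operations (2.1) commute. In particular, any string of $s$ letters $\sigma$ and $f$ letters $\varphi$ then carries $R$ to $R^{s,f}$.

Write $S\succeq_n R$ if $m(hS)\ge m(hR)$ for every string $h$ of fewer than $n$ letters from $\{\sigma,\varphi\}$, including the empty string. For $n\ge2$ it is immediate that

$$S\succeq_n R\quad\text{implies}\quad S\succeq_{n-1}R,\quad \sigma S\succeq_{n-1}\sigma R,\quad \varphi S\succeq_{n-1}\varphi R. \tag{2.2}$$

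Unless $R$ is a one-point distribution,

$$m(\sigma R)-m(R)=\frac{\operatorname{Var}_R\rho}{m(R)}>0,\qquad m(R)-m(\varphi R)=\frac{\operatorname{Var}_R\rho}{1-m(R)}>0. \tag{2.3}$$

Consequently, for all $R$ and $n$,

$$\sigma R\succeq_n R\succeq_n\varphi R. \tag{2.4}$$

Indeed, if $R$ gives mass to $(0,1)$, commute $h$ with $\sigma$ or $\varphi$ and apply (2.3) to $hR$, noting that equality holds when $hR$ is a one-point distribution. Otherwise either $R$ is a one-point distribution, or $\sigma R=\delta_1$ and $\varphi R=\delta_0$, and (2.4) is evident.

**3. The function $\Delta_n$.** By (1.1), $\Delta_1(R,L)=m(R)-m(L)$, and $\Delta_n(R,L)=-\Delta_n(L,R)$ for every $n$. Put $x^+=\max\{x,0\}$ and $x^-=\min\{x,0\}$. For $n\ge2$,

$$W_{n-1}=W_{n-1}^{\mathscr L}+\Delta_{n-1}^+=W_{n-1}^{\mathscr R}-\Delta_{n-1}^-.$$

Substitution in (1.1) gives

$$
\begin{aligned}
W_n^{\mathscr R}&=m(R)+m(L)+PQW_{n-2}+P\Delta_{n-1}^+,\\
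W_n^{\mathscr L}&=m(R)+m(L)+QPW_{n-2}-Q\Delta_{n-1}^-.
\end{aligned}
$$

The operators $P$ and $Q$ act on different arguments, so they commute. Hence

$$\Delta_n=P\Delta_{n-1}^++Q\Delta_{n-1}^-. \tag{3.1}$$

This is Berry's recursion (3.7); see also Fabius and van Zwet (1970).

**LEMMA 3.1.** *If $S\succeq_n R$, then $\Delta_n(S,L)\ge\Delta_n(R,L)$ for every $L$. The inequality is strict if, in addition, $m(S)>m(R)$.*

**PROOF.** The case $n=1$ is clear. Let $n\ge2$ and assume the lemma at $n-1$ for all priors. Write $\Delta=\Delta_{n-1}$, $g(\cdot)=\Delta^+(\cdot,L)$, $p=m(R)$ and $q=m(S)$, so that $p\le q$. By (2.2), (2.4) and the inductive hypothesis,

$$g(\sigma S)\ge g(\sigma R),\qquad g(\varphi S)\ge g(\varphi R),\qquad g(\sigma S)\ge g(S)\ge g(R)\ge g(\varphi R).$$

Replacing $R$ by $S$ therefore changes the first term of (3.1) by

$$
\begin{aligned}
&p[g(\sigma S)-g(\sigma R)]+(1-q)[g(\varphi S)-g(\varphi R)]+(q-p)[g(\sigma S)-g(\varphi R)]\\
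&\qquad\ge(q-p)[g(S)-g(R)]\ge0.
\end{aligned} \tag{3.2}
$$

The second term of (3.1) does not decrease either, because $\Delta(S,M)\ge\Delta(R,M)$ for every prior $M$.

Now suppose $q>p$, so that $\Delta(S,M)>\Delta(R,M)$ for every $M$. If $\Delta(R,L)\ge0$, then $g(S)>g(R)$ and (3.2) is positive. If $\Delta(R,L)<0$, then (2.4) and the inductive hypothesis give

$$\Delta(R,\sigma L)=-\Delta(\sigma L,R)\le-\Delta(L,R)=\Delta(R,L)<0,$$

so $\Delta^-(S,\sigma L)>\Delta^-(R,\sigma L)$. The average $Q$ always gives positive weight to $\sigma L$, since $\sigma L=\varphi L$ when $m(L)=0$. Thus the second term of (3.1) increases strictly. □

**4. The main inequalities.** Fix $R$ and $a,b\ge0$, and let $S=R^{a,b}$. For integers $s,f\ge0$ define

$$d(s,f)=m(\sigma^s\varphi^fS)-m(\sigma^s\varphi^fR).$$

The four statements below carry Berry's labels.

**THEOREM 4.1.** *Let $n\ge1$, let $R$ and $L$ be any distributions on $[0,1]$, and let $S=R^{a,b}$. Then*

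$$
\begin{aligned}
J^*(n)&:\quad d(n-1,0)>0\ \text{ implies }\ \Delta_n(S,L)>\Delta_n(R,L);\\
K^*(n)&:\quad d(0,n-1)<0\ \text{ implies }\ \Delta_n(S,L)<\Delta_n(R,L).
\end{aligned}
$$

*Except when $n\ge2$, $a=0<b$ and $R$ has support $\{0,t\}$ with $0<t<1$,*

$$\hat J(n):\quad d(n-1,0)\ge0\ \text{ implies }\ \Delta_n(S,L)\ge\Delta_n(R,L).$$

*Except when $n\ge2$, $b=0<a$ and $R$ has support $\{t,1\}$ with $0<t<1$,*

$$\hat K(n):\quad d(0,n-1)\le0\ \text{ implies }\ \Delta_n(S,L)\le\Delta_n(R,L).$$

*In each excepted case the corresponding implication is false for every $L$.*

**REMARK.** The exceptions are missing from Berry's Theorem 5.1, although his Section 2 admits these priors. For a numerical instance, let $R$ put mass $\frac12$ on each of $0$ and $\frac12$, and take $a=0$, $b=1$, $L=\delta_0$. One success turns both $R$ and $S$ into $\delta_{1/2}$, so $d(n-1,0)=0$ for $n\ge2$. Starting on the left merely wastes a pull, so

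$$\Delta_n(S,L)=m(S)=\tfrac16<\tfrac14=m(R)=\Delta_n(R,L).$$

The theorem will be deduced from Lemma 3.1 and the following relation between neighboring values of $d$.

**LEMMA 4.1.** *Suppose $R$ gives positive mass to $(0,1)$. For each $s,f\ge0$ there are numbers $\kappa,\kappa'\ge0$ such that*

$$d(s+1,f)\le\kappa\,d(s,f), \tag{4.1}$$

$$d(s,f+1)\ge\kappa'\,d(s,f), \tag{4.2}$$

*with $\kappa>0$ if $a>0$, and $\kappa'>0$ if $b>0$.*

**PROOF.** On replacing $R$ by $R^{s,f}$, it suffices to treat $s=f=0$. Let $p=m(R)$ and $q=m(S)$, both of which are positive. The signed measure $\eta=S/q-R/p$ has moments

$$\int d\eta=-\frac{d(0,0)}{pq},\qquad \int\rho\,d\eta=0,\qquad \int\rho^2\,d\eta=d(1,0).$$

Its density with respect to $R$ is $k(\rho)=c\rho^a(1-\rho)^b-1/p$ for some $c>0$. The subset of $[0,1]$ on which $k\ge0$ is nonempty, since $\int\rho\,d\eta=0$. It is a closed interval $[x,y]$, since $\rho^a(1-\rho)^b$ is continuous and log-concave. Thus $(\rho-x)(y-\rho)k(\rho)\ge0$ throughout $[0,1]$, and

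$$0\le\int(\rho-x)(y-\rho)\,d\eta=\frac{xy}{pq}\,d(0,0)-d(1,0). \tag{4.3}$$

This is (4.1) with $\kappa=xy/(pq)$. If $a>0$, then $k(0)<0$, so $x>0$ and $\kappa>0$.

The reflection $\rho\mapsto1-\rho$ exchanges $\sigma$ with $\varphi$ and $a$ with $b$, and reverses the sign of a difference of means. It turns (4.1) into (4.2). □

**PROOF OF THEOREM 4.1.** Assume $S\ne R$, since otherwise all four implications are trivial. In particular, $R$ is not a one-point distribution. Suppose first that $R$ gives mass to $(0,1)$.

If $d(n-1,0)>0$, repeated use of (4.1) gives $d(s,0)>0$ for all $s<n$. Then (4.2) gives $d(s,f)\ge0$ for all $s<n$ and all $f$. So $S\succeq_nR$ and $m(S)>m(R)$, and Lemma 3.1 yields $J^*(n)$. If $a>0$, the numbers $\kappa$ are positive, and the same two steps lead from $d(n-1,0)\ge0$ to $S\succeq_nR$. This yields $\hat J(n)$ for $a>0$.

If $d(0,n-1)<0$, then (4.2) gives $d(0,f)<0$ for all $f<n$, and (4.1) gives $d(s,f)\le0$ for all $f<n$ and all $s$. So $R\succeq_nS$ and $m(R)>m(S)$, which yields $K^*(n)$. If $b>0$, the numbers $\kappa'$ are positive, and the same steps yield $\hat K(n)$.

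Only degenerate cases remain. Consider $\hat J(n)$ with $a=0$. Then $b>0$ and $w$ is strictly decreasing. The number $d(s,f)$ is a positive multiple of the covariance of $\rho$ and $w(\rho)$ under $R^{s,f}$, so it is negative unless $R^{s,f}$ is a one-point distribution. The hypothesis $d(n-1,0)\ge0$ therefore holds precisely when $n\ge2$ and $R$ has support $\{0,t\}$, which is the excepted case. There $d(0,n-1)<0$, and $K^*(n)$ shows that the conclusion of $\hat J(n)$ fails for every $L$. The same argument, with $w$ strictly increasing and $J^*(n)$ in place of $K^*(n)$, settles $\hat K(n)$ for $b=0$.

Finally, let $R$ have support $\{0,1\}$. Then $S$ is $\sigma R=\delta_1$ or $\varphi R=\delta_0$. In the first case $\Delta_n(S,L)>\Delta_n(R,L)$ by Lemma 3.1, and $d(0,n-1)>0$. In the second, $\Delta_n(S,L)<\Delta_n(R,L)$ and $d(n-1,0)<0$. Either way all four implications hold. □

**5. The main inequalities; complements.** After his Theorem 5.2, Berry remarks without proof that, when both successes and failures are added, the conclusion usually remains strict under the weak hypothesis. The case of equality in (4.3) makes this precise.

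**THEOREM 5.1.** *Let $n\ge2$, $a,b>0$ and $S=R^{a,b}\ne R$. Then $\hat J(n)$ and $\hat K(n)$ hold with strict inequality in their conclusions. The condition $S\ne R$ is automatic if the support of $R$ has at least three points.*

**PROOF.** Since $a,b>0$ and $S$ is defined, $R$ gives mass to $(0,1)$. Suppose $d(n-1,0)\ge0$. The preceding proof gives $S\succeq_nR$, so $d(0,0)\ge0$ and $d(1,0)\ge0$. By Lemma 3.1 it is enough to exclude $d(0,0)=0$.

If $d(0,0)=0$, then $p=q$, and (4.3) forces $(\rho-x)(y-\rho)k(\rho)=0$ for $R$-almost every $\rho$. Both $k(0)$ and $k(1)$ are negative, so $k(x)=k(y)=0$. Hence $k=0$ almost everywhere. This means $\eta=0$ and $S=R$, a contradiction. For $\hat K(n)$, the reflected argument gives $R\succeq_nS$ and $d(0,0)<0$, and Lemma 3.1 applies again.

Lastly, $S=R$ requires $w$ to be constant $R$-almost everywhere, and $w$ takes no value more than twice. □

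The differential inequalities from which Berry starts (his Theorem 4.1) can be recovered as a consequence. Let $R$ be proportional to $\rho^r(1-\rho)^{r'}d\mu$ for a fixed positive measure $\mu$. Let $D_{(a,b)}$ denote the one-sided derivative with respect to $(r,r')$ in the direction $(a,b)$.

**THEOREM 5.2.** *Let $(r,r')$ be interior to the set on which $0<\int\rho^r(1-\rho)^{r'}d\mu<\infty$. For all $L$, $n\ge1$ and $a,b\ge0$, the derivative $D_{(a,b)}\Delta_n(R,L)$ exists. It is nonnegative if $D_{(a,b)}m(\sigma^{n-1}R)\ge0$, and nonpositive if $D_{(a,b)}m(\varphi^{n-1}R)\le0$.*

**PROOF.** Near an interior point, $R$ has no mass at $0$ or $1$, and its moments are smooth in $(r,r')$ by differentiation under the integral sign. There are finitely many nonrandomized strategies, and the expected payoff of each is a linear combination of these moments. So $\Delta_n$ is a difference of two maxima of finitely many smooth functions. Its one-sided directional derivatives therefore exist and are continuous in the direction.

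If $R$ is a one-point distribution, all the derivatives vanish. Otherwise

$$\frac{\partial}{\partial r}m(\sigma^{n-1}R)=\operatorname{Cov}_{\sigma^{n-1}R}(\rho,\log\rho)>0.$$

The first hypothesis thus becomes strict in the direction $(a+\varepsilon,b)$ for any $\varepsilon>0$. Applying $J^*(n)$ to small steps in that direction gives $D_{(a+\varepsilon,b)}\Delta_n\ge0$. Now let $\varepsilon\downarrow0$. The second assertion follows in the same way from $K^*(n)$, using the direction $(a,b+\varepsilon)$ and the inequality $\operatorname{Cov}_{\varphi^{n-1}R}(\rho,\log(1-\rho))<0$. □

**6. Two applications.** The first application is the stay-on-a-winner rule, due to Bradt, Johnson and Karlin (1956) when one arm is known. The following statement combines Berry's Theorems 6.1 and 6.2, and the deduction is essentially his.

**THEOREM 6.1.** *For $n\ge2$ and all $R$ and $L$, $\Delta_n(R,L)\le\Delta_{n-1}^+(\sigma R,L)$. If $\Delta_n(R,L)\ge0$, then $\Delta_{n-1}(\sigma R,L)\ge\Delta_n(R,L)$, strictly so if $R$ is not a one-point distribution.*

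**PROOF.** Put $\alpha=\Delta_{n-1}(\sigma R,L)$. Lemma 3.1, applied to each arm with (2.4), gives

$$\max\{\Delta_{n-1}(\varphi R,L),\ \Delta_{n-1}(R,\sigma L)\}\le\Delta_{n-1}(R,L)\le\alpha. \tag{6.1}$$

By (2.3), the last inequality is strict if $R$ is not a one-point distribution. From (3.1), $\Delta_n(R,L)\le P\Delta_{n-1}^+(R,L)\le\alpha^+$.

Suppose $\Delta_n(R,L)\ge0$. If $\alpha>0$, this bound is the required inequality. It is strict when $R$ is not a one-point distribution, because then $m(R)<1$ and $\Delta_{n-1}^+(\varphi R,L)<\alpha$.

If $\alpha\le0$, the first term of (3.1) vanishes. The second is nonpositive, so it must vanish too. Hence $\Delta_{n-1}(R,\sigma L)\ge0$, and (6.1) shows that $\alpha=0=\Delta_n(R,L)$ and that $R$ is a one-point distribution. □

For the second application, take $L=S=R^{a,b}$ in Theorem 4.1, so that $\Delta_n(S,L)=0$. Outside the respective excepted cases, the left arm is optimal when $d(n-1,0)\ge0$, and the right arm is optimal when $d(0,n-1)\le0$. These are Berry's Theorems 7.1 and 7.2, with the same correction as before.

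For example, let $R$ and $L$ be beta distributions with parameters $(r,r')$ and $(l,l')$, where $r\le l$ and $r'\le l'$. Then

$$\mathscr L\text{ is optimal if }\ \frac{r+n-1}{r'}\le\frac{l+n-1}{l'},\qquad \mathscr R\text{ is optimal if }\ \frac{r}{r'+n-1}\ge\frac{l}{l'+n-1}.$$
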